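# Replacing Momentum Flips by Small Moves in Metropolized Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolized integrator for Hamiltonian or inertial Langevin dynamics preserves the Gibbs distribution, but it reverses the momentum at each rejection. We show that, for smooth confining potentials in dimension $n\ge2$, the reversal can be replaced by a small random move wherever the energy error is small. The resulting explicit scheme uses at most four force evaluations per step and preserves the Gibbs distribution exactly. For Hamiltonian dynamics at bounded energy and on finite time intervals, it is second-order accurate for *every* outcome of its random numbers. A variant preserves both the energy and the Liouville measure exactly, with the same accuracy along orbits on which the momentum does not vanish.

For Langevin dynamics, under growth conditions that admit Lennard-Jones interactions, the scheme has strong order one in every $L^\ell$ with $\ell<\infty$, from a fixed initial point or from equilibrium. The Metropolized scheme has order at most $2/\ell$ from equilibrium. For product potentials with bounded second and third derivatives, the scheme started from equilibrium follows the unadjusted integrator as long as the time-step $h$ satisfies $nh^5\to0$. The Metropolized scheme can fail to do so once $nh^4\ge1$.

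## 1 Introduction

**Purpose of the Paper.** This paper asks whether an explicit integrator for Hamilton's equations, of bounded cost per step, can

(i) preserve the Gibbs distribution exactly; and

(ii) converge to the exact solution for every outcome of the random numbers it uses.

The Störmer–Verlet method has property (ii), and its Metropolis adjustment has property (i). We construct an adjustment that has both, for smooth confining potentials in dimension $n\ge2$.

**Motivation.** Bou-Rabee and Vanden-Eijnden [1] showed that a Metropolized scheme can serve as a pathwise integrator. Their scheme for inertial Langevin dynamics, MAGLA, reverses the momentum on rejection, as does generalized hybrid Monte Carlo [2]. They prove mean-square order one, from equilibrium and assuming that the exact flow is globally Lipschitz, and they describe the flip as imperative.

That order reflects a balance. A flip is an error of size one, and it occurs on $[0,T]$ with probability of order $h^2$. Reducing $h$, or raising the order of the proposal, makes the wrong paths rarer but leaves them just as wrong. It is natural to ask whether exact invariance requires such paths.

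Omitting the flip was proposed in [3], but the erratum to that paper withdraws the balance condition on which exactness rested. Later methods make flips less frequent [4, 5, 6] or correlate the accept/reject decisions [7, 8]. All of them keep the flip.

The closest earlier work is by Monmarché, Rousset and Zitt [9]. They construct continuous-time velocity-jump processes without reflections that preserve the Gibbs distribution and converge in law to Hamiltonian dynamics. Simulating these takes a random number of events and explicit bounds on derivatives of the potential, and their generator is accurate to first order. Chen, Chewi, Rakhlin and Zhang [10] instead correct Langevin paths, to a prescribed tolerance, by rejection sampling on path space. Their analysis assumes positive friction and a globally Lipschitz force.

The idea used here is that invariance constrains only the *net* transport of probability. A rejection carries a mass of order $h^3$ over a distance of order one. The same net transport results when a mass of order one, spread along a path between the same endpoints, advances by a distance of order $h^3$. We call this a *relay*. It is in the spirit of Moser's correction of volume forms [11] and of the weight shifting of Suwa and Todo [12]. What has to be shown is that it can be carried out exactly with finitely many evaluations of the potential.

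**Organization of the Paper.** In §2 the algorithms and results are stated. The proofs for Hamiltonian dynamics are in §3, and those for inertial Langevin dynamics are in §4. We conclude in §5. Technical lemmas are proved in §6.

## 2 Main Results

Throughout, $n\ge2$, the masses equal one, and $H(q,p)=\frac12|p|^2+U(q)$. We write $\varphi(q,p)=(q,-p)$, $t_k=kh$ and $N=\lfloor T/h\rfloor$. The norm $\|\cdot\|$ is the operator norm.

**Assumption 2.1.** There is a constant $K\ge1$ such that:

**A)** $U:\mathbb R^n\to[1,\infty]$ is continuous, is $C^\infty$ on the nonempty open set $\mathcal D=\{U<\infty\}$, and satisfies $U(q)\ge|q|/K$.

**B)** On $\mathcal D$, $|\nabla U|+\|D^3U\|\le KU^K$, and $\|D^2U\|\le KU^\kappa$ for some $\kappa\in[0,2)$.

Part (B) is used only for Theorem 2.3. Both parts hold, with $\kappa=7/6$, for Lennard-Jones particles in a harmonic trap after a constant is added to $U$. We set $\nabla U=0$ outside $\mathcal D$. Under (A) the sublevel sets of $H$ are compact, so the Hamiltonian flow $\Phi_t$ is globally defined on $\mathcal D\times\mathbb R^n$.

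### 2.1 Hamiltonian Dynamics

**Base Integrators.** Let $\mathcal X$ be $\mathbb R^n\times\mathbb R^n$ or $\mathbb R^n\times S^{n-1}$, with points $x=(q,p)$ and volume measure $dx$. Let $\mu=\rho\,dx$ be a probability measure whose density depends only on $q$ and $|p|$. Put $\mathcal X_+=\{\rho>0\}$.

A *base integrator* is a jointly measurable family of bijections $\theta_\tau$ of $\mathcal X$, $0\le\tau\le h$, with Jacobians $J_\tau\in(0,\infty)$, such that $\theta_0=\mathrm{id}$, $J_0=1$ and $\theta_\tau^{-1}=\varphi\theta_\tau\varphi$. On $\mathcal X_+$ define its defect and rejection probability by
$$
\Delta_\tau(x)=-\log\frac{\rho(\theta_\tau x)J_\tau(x)}{\rho(x)},\qquad r(x)=\big(1-e^{-\Delta_h(x)}\big)_+ .
$$
The *Metropolis step* sends $x$ to $\varphi x$ with probability $r(x)$, and to $\theta_hx$ otherwise [2, 13]. The map $\iota=\varphi\theta_h$ is an involution.

The main example is the Gibbs density $\rho\propto e^{-\beta H}$ with the Verlet map $\theta_\tau(q,p)=(q_1,p_1)$, where
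$$
q_1=q+\tau p-\tfrac{\tau^2}{2}\nabla U(q),\qquad p_1=p-\tfrac\tau2\big(\nabla U(q)+\nabla U(q_1)\big).
$$
Here $J_\tau=1$, and $\Delta_\tau/\beta$ is the energy error. Direct computation, as in [1, §5], gives
$$
\frac{\Delta_\tau}{\beta}=U(q_1)-U(q)-\tfrac12\big(\nabla U(q)+\nabla U(q_1)\big)\cdot(q_1-q)+\tfrac{\tau^2}{8}\big(|\nabla U(q_1)|^2-|\nabla U(q)|^2\big). \tag{2.1}
$$

**Routes.** We join $x$ to $\iota x$ by following the integrator and then turning the momentum through half a great circle.

For $p\ne0$, fix a linear isometry $I_p:\mathbb R^{n-1}\to p^\perp$ depending measurably on $p$. Attach to $x$ a uniformly distributed vector $\omega\in S^{n-2}$, write $z=(x,\omega)$, and put $\xi=|p|I_p\omega$. Let $R_\alpha$ be the bijection of $\mathcal X\times S^{n-2}$ that fixes $q$ and acts by
$$
(p,\xi)\mapsto(p\cos\alpha+\xi\sin\alpha,\ \xi\cos\alpha-p\sin\alpha).
$$
It is the identity where $p=0$. Let $\theta_\tau$ leave $\omega$ unchanged, and regard functions of $x$ as functions of $z$. The *route* with origin $z$ is $s\mapsto\Gamma_sz$, where
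$$
\Gamma_s=\begin{cases}\mathrm{id},&s\le0,\\ \theta_{2sh},&0\le s\le\frac12,\\ R_{(2s-1)\pi}\,\theta_h,&\frac12\le s\le1,\\ \Gamma_1,&s\ge1.\end{cases}
$$

A route may cross a region of low density, which has too little mass to carry the relay. To handle this, put
$$
w_s(z)=e^{-\Delta_{\tau(s)}(z)},\qquad \tau(s)=h\min(1,2s_+).
$$
Call $s$ *open* for $z$ if $w_s(z)\ge\frac12$, and *closed* otherwise. Define $\hat\Gamma_sz=\Gamma_sz$ if $s$ is open, and $\hat\Gamma_sz=z$ if $s$ is closed.

**The Relay Adjustment.** Fix a tolerance $\epsilon\in(0,\frac15]$, and set
$$
G=\{x\in\mathcal X_+:|\Delta_h(x)|\le\epsilon\},\qquad \delta=\epsilon^{-1}r\,\mathbf 1_G\in[0,1].
$$
Given $x\in\mathcal X_+$, draw $\omega$ and put $y=(x,\omega)$. The update $\Theta_hx$ is computed in two stages.

1. **Nudge.** With probability $1-4\epsilon$ leave $y$ unchanged. Otherwise attempt one of the following moves, each with probability $2\epsilon$.
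   - *Launch.* Draw $s$ uniformly in $(-1,1)$ and set $z=y$. If $s\le0$ or $s$ is closed for $z$, replace $y$ by $\hat\Gamma_{s+\delta(z)}z$.
   - *Pass.* Draw $s$ uniformly in $(0,1)$ and set $z=\Gamma_s^{-1}y$. If $\rho(z)>0$ and $s$ is open for $z$, then with probability $1/(2w_s(z))$ replace $y$ by $\hat\Gamma_{s+\delta(z)}z$.
2. **Step.** Let $x'$ be the $\mathcal X$-component of $y$. If $x'\in G$, return $\theta_hx'$. Otherwise make a Metropolis step from $x'$.

Thus the Metropolis test is waived on $G$, and the nudge compensates for this. A flip remains possible where the defect exceeds the tolerance.

An attempted nudge applies a map $\theta_\tau^{\pm1}$ at most three times: once for $s$, once for $\delta(z)$, and once for $s+\delta(z)$. With Verlet, a full update therefore takes at most four new evaluations of $(U,\nabla U)$, and at most $1+12\epsilon$ on average.

**Main Result I: Exact Invariance with Sure Accuracy.** Let $X_{k+1}=\Theta_hX_k$, with fresh random numbers at each step.

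**Theorem 2.1 (Relay-Adjusted Verlet).** *Assume 2.1 (A), fix $\epsilon\in(0,\frac15]$, and use the Gibbs density and the Verlet map.*

**A)** *For every $h>0$, the chain preserves $\mu$.*

**B)** *For all $E,T>0$ there are $h_c,C>0$ with the following property. If $h<h_c$ and $H(X_0)\le E$, then for every outcome of the random numbers no flip occurs up to time $T$, and*
$$
\max_{k\le N}|X_k-\Phi_{t_k}X_0|\le Ch^2 .
$$

*The same holds, with $h^m$ in place of $h^2$, for any symmetric composition of Verlet steps of order $m$.*

Such compositions exist for every even $m$ [14].

**Main Result II: Energy and Volume Together.** By a theorem of Ge and Marsden [15], a symplectic map that conserves energy is, in the absence of other integrals, a reparametrization of the exact flow. For the role of volume and energy conservation in computing long-time averages, see Tupper [16]. A randomized integrator can preserve both exactly, in the sense that its transition kernel leaves Lebesgue measure invariant.

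**Theorem 2.2 (Isoenergetic Relay).** *Assume 2.1 (A) and fix $\epsilon\in(0,\frac15]$. The relay adjustment of the base integrator of §3.2 is an explicit Markov chain on $\mathcal D\times(\mathbb R^n\setminus\{0\})$. It uses at most 24 evaluations of $U$ and 4 of $\nabla U$ per step.*

**A)** *For every $h>0$ it conserves $H$ along every path and preserves Lebesgue measure.*

**B)** *If the momentum of $\Phi_tX_0$ does not vanish on $[0,T]$, there are $h_c,C>0$, depending on $X_0$ and $T$, such that $\max_{k\le N}|X_k-\Phi_{t_k}X_0|\le Ch^2$ for all $h<h_c$ and every outcome of the random numbers.*

### 2.2 Inertial Langevin

In this subsection and in §4, $\mu$ is the Gibbs distribution and $\theta_h$ is the Verlet map. For $\gamma>0$ let $Y=(Q,P)$ solve
$$
dQ=P\,dt,\qquad dP=-\nabla U(Q)\,dt-\gamma P\,dt+\sqrt{2\gamma/\beta}\,dW. \tag{2.2}
$$

**GLA, MAGLA and RAGLA.** Let $\psi_{t,s}$ be the exact flow of the Ornstein–Uhlenbeck part of (2.2). The Geometric Langevin Algorithm (GLA) is
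$$
\tilde X_{k+1}=\psi_{t_{k+1},t_k+h/2}\circ\theta_h\circ\psi_{t_k+h/2,t_k}(\tilde X_k).
$$
MAGLA [1] accepts a GLA step with probability $1\wedge e^{-\Delta_h}$, where $\Delta_h$ is the defect of its Verlet substep. Otherwise it flips the momentum of the old state. It preserves $\mu$, and we denote it by $X^M_k$.

The Relay-Adjusted GLA (RAGLA), denoted by $X_k$, is GLA with $\Theta_h$ in place of $\theta_h$. All processes share the Brownian motion $W$ and the initial condition, which is independent of the noise.

**Main Result III: Strong Convergence in All Moments.**

**Theorem 2.3 (RAGLA Strong Accuracy).** *Assume 2.1 (A) and (B).*

**A)** *For all $h>0$ and $\epsilon\in(0,\frac15]$, $\mu$ is the unique invariant distribution of RAGLA. The chain converges to $\mu$ in total variation from $\mu$-almost every point.*

**B)** *Suppose $\mathbb Ee^{aH(X_0)}<\infty$ for some $a>0$. For all $T>0$ and $\ell\in[1,\infty)$ there are $h_c,C>0$ such that, for $h<h_c$ and $h\le\epsilon\le\frac15$,*
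$$
\Big(\mathbb E\max_{k\le N}|X_k-Y(t_k)|^\ell\Big)^{1/\ell}\le Ch .
$$

**C)** *Suppose $X_0\sim\mu$. For all $T>0$ and $\ell\in[1,\infty)$ there is $c>0$ such that, for small $h$,*
$$
\Big(\mathbb E\max_{k\le N}|X^M_k-Y(t_k)|^\ell\Big)^{1/\ell}\ge c\,h^{2/\ell}.
$$

Part (B) covers both fixed initial points and equilibrium, and does not assume a Lipschitz flow. With $\epsilon=h$, RAGLA costs $1+O(h)$ force evaluations per step on average.

**Main Result IV: Many Degrees of Freedom.** Flips accumulate in proportion to the defect. Nudges largely cancel, because their directions are random.

**Theorem 2.4 (Dependence on Dimension).** *Assume 2.1 (A) with $\mathcal D=\mathbb R^n$ and $\|D^2U\|\le L$. Let $X_0\sim\mu$, $T>0$ and $h\le1$, and put*
$$
\sigma=\sup_{0\le\tau\le h}\|\Delta_\tau\|_{L^4(\mu)},\qquad d(X,\tilde X)=\mathbb E\Big\{1\wedge n^{-1/2}\max_{k\le N}|X_k-\tilde X_k|\Big\}.
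$$

**A)** *There is a constant $C$, depending only on $T,L,\beta,\gamma,\epsilon$, such that*
$$
d(X,\tilde X)\le C\Big(\frac{\sigma}{\sqrt h}+\frac{\sigma}{h\sqrt n}\Big).
$$

**B)** *If $U(q)=\sum_iV(q_i)$ for a fixed $V$ with bounded $V''$ and $V'''$, then $d(X,\tilde X)\le C(\sqrt{nh^5}+h^2)$ with $C$ independent of $n$.*

**C)** *If $U(q)=1+\frac12|q|^2$, there are $c,h_c>0$ such that $d(X^M,\tilde X)\ge c$ whenever $h<h_c$ and $nh^4\ge1$.*

The scale $h\sim n^{-1/4}$ in (C) is the familiar one for hybrid Monte Carlo [17]. The exponent $1/5$ also appears in the sampling bounds of [10], for an algorithm that uses Hessian-vector products. Here it is obtained with Verlet steps and exact invariance, as a statement about paths on finite time intervals.

## 3 Hamiltonian Dynamics

### 3.1 The Relay and its Properties

**Invariance.** Say that a nudge *uses* the pair $(z,s)$ if it performs the replacement of $y$ by $\hat\Gamma_{s+\delta(z)}z$. In both moves, the point being replaced equals $\hat\Gamma_sz$.

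**Lemma 3.1 (Net Transport).** *Let $x\sim\mu$. The pair used by the nudge has the sub-probability law $\epsilon\rho(z)\,dz\,ds$ on $\mathcal X\times S^{n-2}\times(-1,1)$. Consequently, for bounded measurable $g$,*
$$
\mathbb Eg(x')=\int g\,d\mu+\int_G r\,(g\circ\iota-g)\,d\mu. \tag{3.1}
$$

*Proof.* Here $dz=dx\,d\omega$, with $d\omega$ the uniform probability. Given $q$ and $|p|$, the pair $(p,\xi)/|p|$ is a uniformly distributed orthonormal 2-frame. Rotating such a frame in its own plane preserves its law. Hence $R_\alpha$ preserves $dz$, and it also preserves $\rho$. The substitution $y=\Gamma_sz$ therefore gives
$$
\rho(y)\,dy=w_s(z)\rho(z)\,dz\qquad\text{on }\{\rho(z)>0\}.
$$
So passes use $(z,s)$ with density
$$
2\epsilon\,w_s(z)\rho(z)\cdot\frac1{2w_s(z)}=\epsilon\rho(z)
$$
on the set where $s\in(0,1)$ is open. Launches use $(z,s)$ with density $2\epsilon\cdot\frac12\rho(z)$ on the rest of $(-1,1)$. This proves the first claim.

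Fix $z=(x,\omega)$ and put $f(s)=g(\hat\Gamma_sz)$. This function is constant on $s\le0$ and on $s\ge1$. Since $0\le\delta\le1$,
$$
\int_{-1}^1\big(f(s+\delta)-f(s)\big)\,ds=\int_1^{1+\delta}f-\int_{-1}^{-1+\delta}f=\delta\,\big(f(1)-f(0)\big).
$$
If $\delta>0$, then $w_1\ge e^{-\epsilon}>\frac12$, so $f(1)=g(\iota x)$. Integrating against $\epsilon\rho\,dz$ gives (3.1). ∎

**Lemma 3.2 (Invariance).** *For every base integrator, $\Theta_h$ preserves $\mu$.*

*Proof.* Since $\iota$ is an involution, $J_h\cdot(J_h\circ\iota)=1$ almost everywhere. Hence $\Delta_h\circ\iota=-\Delta_h$ almost everywhere on $\{\Delta_h<\infty\}$, and $G$ is $\iota$-invariant up to a null set. The measure
$$
(1-r)\,d\mu=\min\big(\rho,(\rho\circ\iota)J_h\big)\,dx
$$
is also $\iota$-invariant.

For bounded $f$, the Metropolis step acts by $Mf=(1-r)f\circ\theta_h+r\,f\circ\varphi$. As $\theta_h=\varphi\iota$, we obtain the standard identity $\int Mf\,d\mu=\int f\circ\varphi\,d\mu=\int f\,d\mu$.

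Let $g(x')$ be the expectation of $f$ after stage 2. Then
$$
g=Mf+\mathbf 1_G\,r\,(f\circ\theta_h-f\circ\varphi).
$$
Almost everywhere on $G$ we have $g=f\circ\theta_h$ and $g\circ\iota=f\circ\theta_h\circ\iota=f\circ\varphi$. The last term of (3.1) thus cancels the integral of $g-Mf$. Hence $\mathbb Ef(\Theta_hx)=\int Mf\,d\mu=\int f\,d\mu$. ∎

**Sure Accuracy.**

**Lemma 3.3 (Size of a Nudge).** *Let $\mathcal K\subset\mathcal X$ be invariant under orthogonal transformations of $p$, and let $\Lambda,m\ge1$. Suppose that every $x$ within distance $1/\Lambda$ of $\mathcal K$ satisfies $\rho(x)>0$, $|p|\le\Lambda$ and, for all $\tau,\tau'\in[0,h]$,*
$$
|\Delta_\tau(x)|\le\Lambda h^{m+1},\qquad|\theta_\tau x-\theta_{\tau'}x|\le\Lambda\big(|\tau-\tau'|+h^{m+1}\big).
$$
*If $4\Lambda^2h\le1$ and $\Lambda h^{m+1}\le\epsilon$, then for every $x\in\mathcal K$ and every outcome,*
$$
\Theta_hx=\theta_hx',\qquad|x'-x|\le8\Lambda^2h^{m+1}/\epsilon .
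$$

*Proof.* Taking $\tau'=0$ shows that $\theta_\tau$ moves these points by at most $2\Lambda h$. The same is true of $\theta_\tau^{-1}=\varphi\theta_\tau\varphi$. The rotations $R_\alpha$ do not change the distance to $\mathcal K$. So the origin $z$ lies within $2\Lambda h$ of $\mathcal K$, and its route lies within $4\Lambda h\le1/\Lambda$ of $\mathcal K$.

It follows that every $s$ is open, that $x'\in G$, and that $\delta(z)\le\Lambda h^{m+1}/\epsilon$. Advancing $s$ by $\delta$ moves the point by at most $\Lambda(2h\delta+h^{m+1})$ on the first half of the route, and by at most $2\pi\Lambda\delta$ on the second. Adding these bounds gives the claim. ∎

*Proof of Theorem 2.1.* A Verlet step is a product of three shears. So Verlet and its symmetric compositions are base integrators with $J_\tau=1$, and (A) is Lemma 3.2.

The definition of order $m$, together with $H\circ\Phi_\tau=H$, gives
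$$
|\theta_\tau x-\Phi_\tau x|+|\Delta_\tau(x)|\le Ch^{m+1},\qquad0\le\tau\le h, \tag{3.2}
$$
on each compact subset of $\mathcal X_+$, for small $h$. Thus Lemma 3.3 applies to $\mathcal K=\{H\le E+1\}$ with some $\Lambda$ independent of $h$. For $x\in\mathcal K$ and every outcome, there is no flip, and
$$
|\Theta_hx-\Phi_hx|\le|\theta_hx'-\Phi_hx'|+|\Phi_hx'-\Phi_hx|\le Ch^{m+1}.
$$

The set $\mathcal K$ contains a tube of fixed radius around the exact orbit. While $e_k=X_k-\Phi_{t_k}X_0$ is smaller than this radius,
$$
|e_{k+1}|\le(1+Ch)|e_k|+Ch^{m+1}.
$$
For small $h$, induction shows that the chain stays in the tube and that $|e_k|\le C'h^m$ for $k\le N$. ∎

### 3.2 The Isoenergetic Relay and its Properties

Fix $E>\min U$ and put $v(q)=\sqrt{2(E-U(q))_+}$. Points of $\{H=E\}$ with $p\ne0$ can be written $p=v(q)u$ with $u\in S^{n-1}$. Polar coordinates give
$$
dq\,dp=\rho_E\,dq\,du\,dE,\qquad\rho_E=v^{n-2}\mathbf 1_{\{v>0\}}. \tag{3.3}
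$$
We take $\mathcal X=\mathbb R^n\times S^{n-1}$ and $\rho\propto\rho_E$, with $u$ in the role of $p$. Hamilton's equations become
$$
\dot q=v(q)u,\qquad\dot u=\nabla v-(\nabla v\cdot u)u. \tag{3.4}
$$
The relay needs a map whose inverse and Jacobian are both explicit. We obtain one by splitting (3.4).

**The Direction Step.** Let $B_\tau$ be the flow of the second equation at fixed $q$, with $\nabla v=0$ where $v=0$. This flow is known from isokinetic dynamics [13, 18]. With $e=\nabla v/|\nabla v|$ and $t=\tau|\nabla v|$, it is
$$
u\mapsto\frac{u+\big(\sinh t+(e\cdot u)(\cosh t-1)\big)e}{\cosh t+(e\cdot u)\sinh t},
$$
and its Jacobian is $(\cosh t+(e\cdot u)\sinh t)^{-(n-1)}$. It is the identity where $\nabla v=0$.

**The Position Step.** At fixed $u$, write $q=q^\perp+\lambda u$ with $q^\perp\perp u$. The first equation reads $\dot\lambda=v$, which in general has no closed-form solution.

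Divide the line into cells $ja\le\lambda\le(j+1)a$, $j\in\mathbb Z$, where $a=2h\sqrt{2E}$. On each cell let $\hat v$ be the quadratic that interpolates $v$ at the endpoints and the midpoint. Then $\hat v$ is Lipschitz on the line, and $|\hat v|\le\frac54\sup v\le\frac54\sqrt{2E}$. Let $A_\tau$ be the flow of $\dot\lambda=\hat v(\lambda)$.

For $|\tau|\le h$ an orbit has length less than $a$. It therefore meets at most two cells and needs at most five values of $U$. On each cell it solves a Riccati equation with constant coefficients, so the orbit and its exit time are elementary functions. By Fubini's theorem, the Jacobian of $A_\tau$ is $\hat v(\lambda(\tau))/\hat v(\lambda(0))$ where $\hat v\neq0$. Elsewhere $A_\tau$ is the identity, and we take the Jacobian to be one.

The cells do not depend on the orientation of the line, so $\varphi A_\tau\varphi=A_{-\tau}$. Likewise $\varphi B_\tau\varphi=B_{-\tau}$. Hence
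$$
\theta_\tau=B_{\tau/2}A_\tau B_{\tau/2}
$$
is a base integrator. One application costs at most six new evaluations of $U$ and one of $\nabla U$.

**Lemma 3.4 (Consistency).** *This integrator satisfies (3.2) with $m=2$ on each compact subset of $\mathcal X_+$, for small $h$.*

The proof is in §6.

*Proof of Theorem 2.2.* Run the relay on the energy level of the initial point. Every update lies in $\mathcal X_+$, so it corresponds to a point with $H=E$ and $p\ne0$. By Lemma 3.2 the chain preserves $\rho_E\,dq\,du$ for each $E$. By (3.3) it preserves $dq\,dp$. Its cost is at most that of four applications of $\theta_\tau^{\pm1}$.

For (B), choose $c>0$ with $v\ge2c$ along the exact orbit. By Lemma 3.4, the proof of Theorem 2.1 (B) applies with $\mathcal K=\{v\ge c\}\times S^{n-1}$. The map $(q,u)\mapsto(q,v(q)u)$ is Lipschitz on $\mathcal K$, so the estimate carries over to $(q,p)$. ∎

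## 4 Inertial Langevin

### 4.1 Preliminaries

Let $b(q,p)=(p,-\nabla U(q)-\gamma p)$, and define
$$
\eta_k(s)=\sqrt{2\gamma/\beta}\int_{t_k}^{t_k+s}e^{-\gamma(t_k+s-t)}\,dW(t),\qquad E_*=1+\sup_{t\le T}H(Y(t)).
$$
The next three lemmas assume 2.1 (A) and (B), and that $\mathbb Ee^{aH(X_0)}<\infty$ for some $a\in(0,\beta]$. They are proved in §6.

**Lemma 4.1 (Energy of the Solution).** *The solution of (2.2) is global, and $\mathbb P(E_*>E)\le Ce^{-aE}$.*

**Lemma 4.2 (Local Expansions).** *There is $c>0$ such that the following hold for all $E\ge2$.*

**A)** *The closed ball of radius $E^{-c}$ about any point of $\{H\le E-1\}$ lies in $\{H\le E\}$.*

**B)** *Let $h\le E^{-c}$ and $h\le\epsilon\le\frac15$. Suppose $H(X_k)\le E$, $H(Y)\le E$ on $[t_k,t_{k+1}]$, and $|\eta_k|\le1$ on $[0,h]$. Then, for every outcome of the relay,*
$$
\begin{aligned}
X_{k+1}&=X_k+hb(X_k)+\big(h\eta_k(h/2),\ \eta_k(h)\big)+\mathcal R_k,\\
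Y(t_{k+1})&=Y(t_k)+hb(Y(t_k))+\Big(\int_0^h\eta_k(s)\,ds,\ \eta_k(h)\Big)+\mathcal R_k',
\end{aligned}
$$
*with $|\mathcal R_k|+|\mathcal R_k'|\le E^ch^2$.*

**Lemma 4.3 (Crude Moment Bound).** *For every $\ell<\infty$ and $h\le1$, $\big\|\max_{k\le N}|X_k|\big\|_{L^\ell}\le Ch^{-2}$, uniformly in $\epsilon$.*

### 4.2 RAGLA and its Properties

**Ergodicity.**

*Proof of Theorem 2.3 (A).* Both $\psi$ and $\Theta_h$ preserve $\mu$. With probability $1-4\epsilon>0$ no nudge is attempted. On that event the proposed position has a positive Gaussian density, and it is accepted with positive probability if it lies in $\mathcal D$. The last substep then gives the momentum a positive density.

So every set of positive $\mu$-measure is reached in one step with positive probability from every state. The chain is therefore $\mu$-irreducible and aperiodic. By Tierney [19, Theorem 1], such a chain with invariant distribution $\mu$ has no other invariant distribution, and converges to $\mu$ in total variation from $\mu$-almost every point. ∎

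**Strong Accuracy.** We offset the Gronwall factor against an exponential moment of the energy, an idea developed in [20].

*Proof of Theorem 2.3 (B).* We may assume $a\le\beta$. Put $e_k=X_k-Y(t_k)$ and
$$
Z=h^{-1}\max_{j\le N}\Big|\sum_{k<j}\Big(h\eta_k(h/2)-\int_0^h\eta_k(s)\,ds\Big)\Big|.
$$
The summands are independent centered Gaussians of variance $O(h^3)$. By Doob's inequality, each moment of $Z$ is bounded uniformly in $h$.

Choose $\nu>1$ with $\nu\kappa<2$, and let
$$
\Omega_h=\Big\{E_*\le\log^\nu(1/h),\quad Z\le h^{-1/2},\quad\max_{k<N}\sup_{s\le h}|\eta_k(s)|\le1\Big\}.
$$
Lemma 4.1, the moments of $Z$ and Gaussian tail bounds show that $\mathbb P(\Omega_h^c)=O(h^j)$ for every $j$.

Work on $\Omega_h$, with $h$ so small that $h\le E_*^{-c}$ there. Put $\lambda=(KE_*^\kappa)^{1/2}\ge1$ and $|(q,p)|_*=\lambda|q|+|p|$. Suppose that $|e_k|\le E_*^{-c}$ for all $k<j$. By Lemma 4.2 (A), the segment from $Y(t_k)$ to $X_k$ lies in $\{H\le E_*\}$, where $\|D^2U\|\le\lambda^2$. Hence
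$$
|b(X_k)-b(Y(t_k))|_*\le(\lambda+\gamma)|e_k|_* .
$$
Subtracting the expansions of Lemma 4.2 (B) and summing gives
$$
|e_j|_*\le h(\lambda+\gamma)\sum_{k<j}|e_k|_*+2\lambda(Z+TE_*^c)h .
$$
By the discrete Gronwall lemma,
$$
|e_j|\le2\lambda\,(Z+TE_*^c)\,e^{(\lambda+\gamma)T}\,h. \tag{4.1}
$$
Since $\nu\kappa/2<1$, the right side is at most $h^{1/2-o(1)}$, uniformly on $\Omega_h$. For small $h$ this is less than $E_*^{-c}$. By induction, (4.1) holds on $\Omega_h$ for all $j\le N$.

As $\kappa/2<1$, Lemma 4.1 shows that the factor multiplying $h$ in (4.1) has bounded moments of all orders. On $\Omega_h^c$, use the Cauchy–Schwarz inequality, Lemma 4.3 and the bound $|Y|\le CE_*$. That event contributes $O(h^j)$ for every $j$. ∎

*Proof of Theorem 2.3 (C).* Expanding (2.1) gives $\Delta_h=\beta h^3F+O(h^4)$, locally uniformly, where
$$
F(q,p)=\tfrac14\,p\cdot D^2U\,\nabla U-\tfrac1{12}D^3U(p,p,p).
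$$
If $F$ vanished identically, so would $D^2U\,\nabla U=\frac12\nabla|\nabla U|^2$. Then $U$ would be constant on a component of $\mathcal D$ containing a minimizer. By continuity that component would be all of $\mathbb R^n$, contradicting 2.1 (A).

Since $F$ is odd in $p$, there are concentric closed balls $\mathcal B\subsetneq\mathcal B'$ in $\mathcal D\times\mathbb R^n$ on which $F>0$ and $|p|\ge p_0>0$. Let $\mathcal A_k$ be the event that $X^M_k\in\mathcal B$, the first Ornstein–Uhlenbeck substep ends in $\mathcal B'$, and the step is rejected. For small $h$,
$$
ch^3\,\mathbf 1_{\mathcal B}(X_k^M)\le\mathbb P(\mathcal A_k\mid\text{the past up to }t_k)\le Ch^3 .
$$
Stationarity and Bonferroni's inequality give
$$
\mathbb P\Big(\bigcup_{k<N}\mathcal A_k\Big)\ge cN\mu(\mathcal B)h^3-C^2N^2h^6\ge c'h^2 .
$$

On $\mathcal A_k$ we have $|X^M_{k+1}-X^M_k|\ge2p_0$. On the other hand,
$$
|Y(t_{k+1})-Y(t_k)|\le hE_*^C+C|W(t_{k+1})-W(t_k)|.
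$$
By Lemma 4.1 and Gaussian tail bounds, this is at most $p_0$ for all $k<N$, outside an event of probability $O(h^3)$. So the maximal error is at least $p_0/2$ with probability at least $c'h^2/2$. ∎

### 4.3 Many Degrees of Freedom

*Proof of Theorem 2.4.* **A)** We may assume $\sigma^2\le h$, since otherwise the bound is trivial. At each step the input $x$ of the relay has law $\mu$, and $\|\delta\|_{L^4(\mu)}\le\sigma/\epsilon$.

Call a step *exceptional* if $x'\notin G$, or if its nudge uses a pair $(z,s)$ with $s$ or $s+\delta(z)$ closed. Taking $g=\mathbf 1_G$ in (3.1) gives
$$
\mathbb P(x'\notin G)=\mu(G^c)\le\sigma^2/\epsilon^2.
$$
By Lemma 3.1 and Chebyshev's inequality, the other alternative has probability at most
$$
2\epsilon\int_{-1}^2\mu\big(\Delta_{\tau(s)}>\log2\big)\,ds\le C\sigma^2 .
$$
Thus some step is exceptional with probability at most $C\sigma^2/h\le C\sigma/\sqrt h$.

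At step $k$ put $D_k=x'-x$, unless the nudge uses a pair with $s$ or $s+\delta$ closed, in which case put $D_k=0$. The map $\theta_h-\mathrm{id}$ is $Ch$-Lipschitz. So if no step is exceptional, $e_k=X_k-\tilde X_k$ satisfies
$$
|e_{k+1}-e_k-D_k|\le Ch(|e_k|+|D_k|).
$$
Each $|D_k|$ is at most twice the largest partial sum in norm. Summation and Gronwall's lemma therefore give
$$
\max_{k\le N}|e_k|\le C\max_{j\le N}\Big|\sum_{k<j}D_k\Big| . \tag{4.2}
$$

Write $D_k=(0,\xi\sin\alpha)+g_k$. Here $\xi$ belongs to the freshly drawn point $y=(x,\omega)$. The angle $\alpha\le2\pi\delta(z)$ is the angle turned if the nudge is a pass with $s>\frac12$, and $\alpha=0$ otherwise.

Let $S=|p|+|\nabla U(q)|$. Integration by parts gives $\int|\nabla U|^2d\mu\le nL/\beta$, so $\|S\|_{L^2(\mu)}\le C\sqrt n$. Both $|\partial_\tau\theta_\tau z|$ and the size of the momentum of $\theta_hz$ are at most $CS(z)$. Hence, with $\delta=\delta(z)$,
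$$
|g_k|\le CS(z)\big(h\delta+\delta^2+\delta\,\mathbf 1_{\{1/2-\delta<s\le1/2\}}\big).
$$
The three terms come from the first half of the route, from $1-\cos\alpha$, and from nudges that cross $s=\frac12$. By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$
\mathbb E|g_k|\le C\sqrt n\,(h\sigma+\sigma^2),\qquad\mathbb E\alpha^4\le C\sigma^4,\qquad\mathbb E|\xi\sin\alpha|^2\le Cn\sigma^2 .
$$

Let $\mathcal F_k$ contain the history up to the input of the $k$th relay. Given $\mathcal F_k$, the vector $\xi$ is uniform on the sphere of radius $|p|$ in $p^\perp$. So $\mathbb E\{(e\cdot\xi)^2\mid\mathcal F_k\}\le|p|^2/(n-1)$ for every unit vector $e$. By Cauchy–Schwarz,
$$
\big|\mathbb E\{\xi\sin\alpha\mid\mathcal F_k\}\big|\le\frac{|p|}{\sqrt{n-1}}\,\mathbb E\{\alpha^2\mid\mathcal F_k\}^{1/2}.
$$
The right side has expectation at most $C\sigma$, with no factor $\sqrt n$. Apply Doob's inequality to the centered part of $\xi\sin\alpha$, and the triangle inequality to the remaining terms:
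$$
\mathbb E\max_{j\le N}\Big|\sum_{k<j}D_k\Big|\le C\Big(\sigma\sqrt{n/h}+\frac\sigma h+\sqrt n\,\sigma+\frac{\sqrt n\,\sigma^2}{h}\Big).
$$
Together with (4.2) and $\sigma^2\le h\le1$, this proves (A).

**B)** Under $\mu$, $\Delta_\tau$ is a sum of $n$ independent copies of the one-dimensional defect $\Delta$. By (2.1), $\|\Delta\|_{L^4}\le Ch^3$. Changing variables by the involution $\varphi\theta_\tau$, as in [17], gives
$$
0\le\mathbb E\Delta=\mathbb E\{\Delta(1-e^{-\Delta});\,\Delta>0\}\le\mathbb E\Delta^2 .
$$
Hence $\sigma\le C(\sqrt n\,h^3+nh^6)$. If $nh^5\le1$, the claim follows from (A). Otherwise it is trivial.

**C)** For this potential, (2.1) reduces to $\Delta_h=\beta h^2(|q_1|^2-|q|^2)/8$. The defects along the GLA path therefore sum to
$$
\Sigma=\frac{\beta h^2}{8}\sum_{i=1}^n\big(\tilde Q_{N,i}^2-\tilde Q_{0,i}^2\big).
$$
A Verlet step weighted by $e^{-\Delta_h}$ maps $\mu$ to $\mu$, and so does $\psi$. Thus $\mathbb Ee^{-\Sigma}=1$, and $\mathbb E\Sigma\ge0$ by Jensen's inequality.

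The pairs $(\tilde Q_{0,i},\tilde Q_{N,i})$ are independent, identically distributed, centered Gaussians. As $h\to0$, their covariance tends to that of $(Q_i(0),Q_i(T))$, which is nondegenerate because $\gamma>0$. For small $h$ and $n\ge h^{-4}$, the Berry–Esseen theorem gives $\mathbb P(\Sigma\ge c\sqrt n\,h^2)\ge\frac14$.

MAGLA coincides with GLA until its first rejection. Given the GLA path, it accepts all $N$ steps with probability at most $e^{-\Sigma}$. So a rejection occurs with probability at least $(1-e^{-c})/4$.

If the first rejection is at step $k$, then $|X^M_{k+1}-\tilde X_{k+1}|\ge|\tilde P_k+\tilde P_{k+1}|$. The coordinates of this vector are independent centered Gaussians whose variance tends to $4/\beta$, uniformly in $k$. By Chebyshev's inequality, its norm is at least $\sqrt{n/\beta}$ for all $k<N$, outside an event of probability at most $CN/n=O(h^3)$. ∎

## 5 Conclusion

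For smooth confining potentials in dimension $n\ge2$, exact invariance does not force an explicit integrator to make rare large errors in the regions that its time-step resolves. Two facts lie behind this. The relay reproduces the net transport of the rejections it replaces (Lemma 3.1), and each of its moves is of the size of the local error when the tolerance is fixed (Lemma 3.3). Neither fact uses symplecticity or volume preservation of the base integrator, which is why the construction also works on a single energy surface.

The scheme still falls back on a Metropolis step where the defect exceeds the tolerance. For Verlet with small $h$ this happens only at high energy, and for the isoenergetic scheme at a given energy only near $p=0$. We do not claim the modified detailed balance condition of [1]. We have not estimated mixing times or carried out numerical experiments.

## 6 Proof of Lemmas 3.4, 4.1, 4.2 and 4.3

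**Proof of Lemma 3.4.** For small $h$, the cells involved lie in a fixed compact subset of $\{v>0\}$. There $v$ is smooth and bounded below, and quadratic interpolation gives $|\hat v-v|\le Ch^3$.

Let $A^0_\tau$ be the flow of $\dot\lambda=v$. Gronwall's lemma gives $A_\tau-A^0_\tau=O(h^4)$. The Jacobian of $A^0_\tau$ is the ratio of the final and initial values of $v$, so the two log-Jacobians differ by $O(h^3)$. It therefore suffices to prove (3.2) for $B_{\tau/2}A^0_\tau B_{\tau/2}$.

Append to each of the two vector fields in (3.4) a scalar equation whose right side is the divergence of that field. The new variable records the log-Jacobian. Strang splitting of this smooth extended system has local error $O(\tau^3)$ [14]. Hence both the state and the log-Jacobian agree with those of $\Phi_\tau$ up to $O(\tau^3)$.

Finally, the divergence of (3.4) is
$$
u\cdot\nabla v-(n-1)\,u\cdot\nabla v=-\frac{d}{dt}\log\rho_E .
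$$
So $\Phi_\tau$ has zero defect, and $\Delta_\tau=O(h^3)$. ∎

**Proof of Lemma 4.1.** The generator $\mathcal L$ of (2.2) satisfies
$$
\mathcal Le^{aH}=a\gamma\big(n/\beta-(1-a/\beta)|p|^2\big)e^{aH}\le\gamma n\,e^{aH}.
$$
Thus $e^{aH(Y(t))-\gamma nt}$, stopped on leaving the compact set $\{H\le E\}$, is a supermartingale. The probability of leaving by time $T$ is at most $e^{\gamma nT-aE}\,\mathbb Ee^{aH(X_0)}$. Both claims follow. ∎

**Proof of Lemma 4.2.** In this proof, $O(\cdot)$ hides a fixed power of $E$. Constants can be absorbed in that power because $E\ge2$.

On $\{H\le4E\}$, the momentum and the first three derivatives of $U$ are $O(1)$. In particular $|\nabla H|\le E^{c_0}$ there, for some $c_0$. Start from a point of $\{H\le3E+1\}$ and follow a segment until $H$ has first risen by one. This part of the segment lies in $\{H\le4E\}$, so its length is at least $E^{-c_0}$. This proves (A). It also shows that, for $c$ large and $h\le E^{-c}$, the Taylor expansions below take place where the derivative bounds hold.

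The first three terms on the right of (2.1) are the error of the trapezoidal rule on a segment of length $O(\tau)$. The last term is $\tau^2O(\tau)$. So $\Delta_\tau=O(\tau^3)$ and $\partial_\tau\theta_\tau=O(1)$ on $\{H\le3E+1\}$. Lemma 3.3 then applies to $\mathcal K=\{H\le3E\}$ with $m=2$ and $\Lambda=O(1)$. Since $\epsilon\ge h$, the nudge is $O(h^2)$, and
$$
\Theta_h(q,p)=(q,p)+h\,(p,-\nabla U(q))+O(h^2)\qquad\text{on }\mathcal K .
$$
The first Ornstein–Uhlenbeck substep maps $p$ to $e^{-\gamma h/2}p+\eta_k(h/2)$, and it ends in $\mathcal K$. The second multiplies the momentum by $e^{-\gamma h/2}$ and adds $\eta_k(h)-e^{-\gamma h/2}\eta_k(h/2)$. Composing the three substeps gives the first expansion.

For the second expansion, use
$$
P(t_k+s)=e^{-\gamma s}P(t_k)-\int_0^se^{-\gamma(s-t)}\nabla U(Q(t_k+t))\,dt+\eta_k(s).
$$
Along the solution, $\frac{d}{dt}\nabla U(Q)=D^2U(Q)P=O(1)$. Setting $s=h$ gives the momentum component, and integrating over $s\in[0,h]$ gives the position component. ∎

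**Proof of Lemma 4.3.** A launch raises $\beta H$ by at most $\log2$. A pass is performed when an independent uniform variable $\zeta$ satisfies $\zeta\le1/(2w_s(z))$, and then
$$
\rho(x')\ge\tfrac12\rho(z)=\frac{\rho(x)}{2w_s(z)}\ge\zeta\rho(x).
$$
Stage 2 raises $\beta H$ by at most $\epsilon+\log(1/\zeta')$, where $\zeta'$ is the uniform variable of the Metropolis test. An Ornstein–Uhlenbeck substep raises $\sqrt H$ by at most the norm of its noise.

Hence $\sqrt{H(X_{k+1})}\le\sqrt{H(X_k)}+\Xi_k$, where $\Xi_k\ge0$ has moments bounded uniformly in $k$, $h$ and $\epsilon$. Sum over $k<N$, apply Minkowski's inequality, and use $|x|\le CH(x)$. ∎
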